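\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\look}{\operatorname{lookup}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\idx}{\mathrm{idx}}

\title{One Copy Rule Solves the Path-Star Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The path-star task asks a language model to find the arm of a star-shaped graph that ends in a given target. \citet{frydenlund2024} showed that transformers can express it, using separate RASP programs for causal models at linear depth and for non-causal models at logarithmic depth. We obtain both results from a single rule: a position holding the pair $(u,v)$ copies the pair now held at the edge entering $u$. The proof is one recurrence. It needs no forward routing, scratch tokens or final correction, and the query may come before or after the graph. For arms of length $M$, it gives $M$ layers with a causal mask and $1+\lceil\log_2 M\rceil$ layers without one. Two layers suffice when only whole arms are shuffled.
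\end{abstract}

\section{Introduction}

Language models trained by next-token prediction can fail on very small search problems, and the path-star task of \citet{bachmann2024} is a standard example. To attribute this failure to learning, one must know that a transformer can represent a solution. \citet[Sec.~2.5 and Appx.~E]{frydenlund2024} established this with six RASP programs. We give a shorter proof. Secs.~\ref{sec:task} and~\ref{sec:rasp} fix the task and the model, Sec.~\ref{sec:prior} reviews the known solutions, and Sec.~\ref{sec:methods} contains the argument.

\subsection{The Path-Star Task}\label{sec:task}

The graph $G$ consists of $D$ directed paths, called arms, which leave a start node $s$ and are otherwise disjoint. Each has $M\ge 2$ nodes, counting $s$. The query $Q$ names $s$ and the last node $t$ of one arm. The answer is that arm,
\[
R_t=(r_1,\dots,r_M),\qquad r_1=s,\quad r_M=t.
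\]
The only real choice is the \emph{leading node} $l_t=r_2$. As in \citet{frydenlund2024}, solving the task means identifying $l_t$. We produce the other nodes in Sec.~\ref{sec:whole}.

An edge $(u,v)$ is written `\texttt{u v |}' and the query is written `\texttt{/ s t =}'. Under \emph{edge-wise} permutation, the edges come in any order. Under \emph{arm-wise} permutation, each arm is a contiguous block, listed outward from $s$. The input $x$ contains $G$ and $Q$ in either order, possibly with a beginning-of-sequence token before them and a prefix of $R_t$ after them.

This layout and the values of $D$ and $M$ are fixed, so the following depend only on indices. An \emph{edge position} is the middle position of a triple `\texttt{u v |}'. The position of $t$ within $Q$ is $\tau$. The \emph{output position} $o$ is any position after $\tau$ and after all edge positions. It can be the last position of the prompt, or the position of the first answer token, where a language model must predict $l_t$.

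\subsection{RASP and causal attention}\label{sec:rasp}

RASP \citep{weiss2021,zhou2024} describes a transformer by element-wise operations and attention operations on sequences, starting from the tokens $x$ and the indices $\idx_i=i$. In a causal model, position $i$ \emph{sees} the positions $j\le i$. In a non-causal model, it sees every position. We use one attention operation, on keys $k$, queries $q$ and values $y$:
\begin{equation}\label{eq:lookup}
\look(k,q,y)_i=
\begin{cases}
y_j & \text{if $i$ sees a position $j$ with } k_j=q_i,\\
y_i & \text{otherwise.}
\end{cases}
\end{equation}
There will never be more than one such $j$. Values are tokens or pairs of tokens. A lookup takes one head in one layer, and Appx.~\ref{appx:rasp} writes it both in standard RASP and as softmax attention.

\subsection{Earlier solutions}\label{sec:prior}

The causal program of \citet[Listing~6]{frydenlund2024} carries every leading node outward along its arm. The next edge may be earlier or later in the input, so the program has two routing rules, and it needs $Q$ before $G$ to recognize the leading nodes. The logarithmic program (Listing~4 there) is a different, non-causal algorithm. It doubles pointers stored in the edge markers and finishes with a correction step. Three more programs are non-causal and have linear depth, and one treats arm-wise permutation at constant depth.

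We combine two known ideas. The first is to walk backward from the target. \citet{bachmann2024} point out this solution, and \citet{brinkmann2024} found experimentally that a decoder trained on trees gathers each edge at its second token and then climbs one edge per layer at the last position. Our initialization follows that mechanism. The second idea is pointer jumping \citep{wyllie1979}, which \citet{sanford2024} implement in transformers for the $k$-hop task.

Later work includes constructions that write out the reversed path first \citep{yang2025} or treat two arms of three nodes \citep{huang2026}. Another approach stores a growing \emph{set} of nodes at each position. \citet{saparov2025} observe this in trained models, \citet{ma2026} use it to double a search radius with unmasked attention, and \citet{tian2025} show that it doubles along a shuffled chain even under a causal mask. Our working state is just two tokens.

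What we add is a choice of state for which backward walking and pointer jumping are the same instruction, and for which that instruction stops at the answer by itself.

\section{Methods and Results}\label{sec:methods}

We prove the result of \citet{frydenlund2024} in the following form, with explicit depths and either placement of $Q$.

\begin{theorem}
For every $D$, $M$ and layout, there are RASP programs that return $l_t$ at position $o$ on every instance and use
\begin{enumerate}
\item[1)] $M$ layers under edge-wise permutation, with or without a causal mask;
\item[2)] $1+\lceil\log_2 M\rceil$ layers under edge-wise permutation, without a mask;
\item[3)] two layers under arm-wise permutation, with or without a causal mask.
\end{enumerate}
\end{theorem}

\subsection{The copy rule}\label{sec:rule}

At an edge position $i$, set $\key_i=x_i$ and $p_i=i-1$. At every other position, set $\key_i=\bot$, which equals no token, and $p_i=\tau$. The keys never change. The whole program is
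\begin{align}
(u,v)&\leftarrow\big(\look(\idx,p,x),\;x\big),\label{eq:init}\\
(u,v)&\leftarrow\look\big(\key,\,u,\,(u,v)\big)\qquad\text{repeated $K$ times},\label{eq:copy}
\end{align}
with output $v$. Unrolled, it has $K+1$ layers of one head each.

After line~\eqref{eq:init}, each edge position holds its own edge, and $o$ holds $(t,x_o)$. We regard this last pair as one more edge, attached below $t$. In line~\eqref{eq:copy}, each position finds the edge entering its current $u$ and takes the pair now stored there. \textbf{No edge enters $s$, so a position that acquires $(s,l_t)$ keeps it.} Thus the program never has to recognize $s$, and no jump can overshoot the answer.

For example, take the input
\begin{center}
\texttt{5 3 | 2 6 | 3 7 | 1 2 | 1 5 | 6 4 | / 1 7 = 1}
\end{center}
with target arm $1,5,3,7$. With the mask, the last position holds $(7,1)$, $(3,7)$, $(5,3)$, $(1,5)$ in turn. Without it, that position holds $(7,1)$, $(3,7)$, $(1,5)$. Both runs return $5$.

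\subsection{Edge-wise permutation}\label{sec:edge}

\begin{proof}[Proof of 1) and 2)]
For $1\le j<M$, let $e_j=(r_j,r_{j+1})$ and let $i_j$ be its edge position. Let $e_M=(t,x_o)$ and $i_M=o$. Initially $i_j$ holds $e_j$, and we must bring $e_1=(s,l_t)$ to $i_M$.

A position holding $e_a$ has query $r_a$. If $a=1$, no key matches. If $a>1$, the only match is at $i_{a-1}$, because $e_{a-1}$ is the only edge of $G$ entering $r_a$. By induction, after $k$ rounds $i_j$ therefore holds $e_{a_k(j)}$ with $1\le a_k(j)\le j$, where $a_0(j)=j$ and
\begin{equation}\label{eq:rec}
a_{k+1}(j)=
\begin{cases}
a_k\big(a_k(j)-1\big) & \text{if $a_k(j)>1$ and $i_j$ sees $i_{a_k(j)-1}$},\\
a_k(j) & \text{otherwise.}
\end{cases}
\end{equation}

1) The position $i_M=o$ sees every edge position, even under the mask. So $a_k(M)$ falls by at least one per round until it equals $1$, where it stays. Hence $K=M-1$ suffices.

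2) Without the mask, we claim that $a_k(j)=\max(1,\,j+1-2^k)$. This holds for $k=0$. Assume it for $k$. If $j\le 2^k$, then $a_{k+1}(j)=a_k(j)=1$. Otherwise $a_{k+1}(j)=a_k(j-2^k)=\max(1,\,j+1-2^{k+1})$. This proves the claim, so $K=\lceil\log_2M\rceil$ suffices.\footnote{\citet{frydenlund2024} runs programs on $[Q,G]$ and asks that some triple of the output contain both $t$ and $l_t$. To match this format, let $o$ be the last `\texttt{|}', and at $o-2$ output the value $u=t$ from line~\eqref{eq:init}. In this layout $\tau$ is constant and the edge positions are every third index in $G$, so our program, like the original ones, does not depend on $D$.}
\end{proof}

Part 2) uses only that $i_j$ sees $i_1,\dots,i_{j-1}$. It therefore also holds with the mask when the arms are interleaved but each is listed outward from $s$, which is the causal-wise shuffle of \citet{frydenlund2025}.

\subsection{Arm-wise permutation}\label{sec:arm}

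Here we keep the fixed-offset idea of \citet[Listing~5]{frydenlund2024}, but do not need to find the final nodes by counting.

\begin{proof}[Proof of 3)]
The edge position with key $t$ comes exactly $3(M-2)$ places after the edge position with token $l_t$. In the first layer, compute $u$ by line~\eqref{eq:init}, and use a second head for $w=\look(\idx,\,\idx-3(M-2),\,x)$. Since $u_o=t$, the second layer gives $\look(\key,u,w)_o=l_t$. Every match used here is at or before the position that asks for it.
\end{proof}

\subsection{Generating the whole arm}\label{sec:whole}

The other answer tokens cost no extra depth. An added head in the first layer copies $s$ from its fixed place in $Q$ to the last prompt position, which outputs it. The position of $r_1$ in the answer serves as $o$ and outputs $r_2$. For $2\le j<M$, exactly one edge leaves $r_j$. An added head in the second layer retrieves $r_{j+1}$ from that edge, using the initial $u$ at edge positions as keys, $x$ as values, and $r_j$ as the query at the $j$th answer position. All other keys and queries of this head are set to match nothing. The $M$th answer position outputs the end-of-sequence token. The index determines which of these outputs applies.

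\section{Conclusion}

\begin{table}[t]
\centering
\begin{tabular}{l|cc|c}
 & \multicolumn{2}{c|}{\citet{frydenlund2024}} & Copy rule\\
 & Causal & Logarithmic & (both cases)\\ \hline
Selectors per round & 6 & 4 & 1\\
Selectors before the loop & 3 & 4 & 1\\
Selectors after the loop & 0 & 2 & 0\\
Scratch space in the edge markers & yes & yes & no\\
Requires $Q$ before $G$ & yes & no & no
\end{tabular}
\caption{Listings 6 and 4 of \citet{frydenlund2024} compared with lines~\eqref{eq:init} and~\eqref{eq:copy}. A selector is one attention pattern. Calls that share their keys and queries are counted once.}
\label{tab:compare}
\end{table}

The causal and logarithmic solutions to the path-star task can be taken to be one program, analyzed by Eq.~\eqref{eq:rec}. Table~\ref{tab:compare} shows what this removes. Forward routing is unnecessary because only the output position needs the answer, and it already sees the whole graph. Correction is unnecessary because the state is an edge, and the leading edge is a fixed point. In particular, \textbf{the causal mask forces neither two routing rules nor placing $Q$ first.}

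\section{Limitations}

The theorem concerns what transformers can represent and says nothing about what training finds. We prove no lower bounds, and the linear causal bound should not be read as optimal, given the set-valued doubling of \citet{tian2025}. For $M=5$ our causal program has five layers, within the six used in the experiments of \citet{frydenlund2024}, but we do not claim that it fits the width of those models. We ran no experiments, and Listing~\ref{lst:main} was checked by hand only.

\appendix

\section{RASP}\label{appx:rasp}

\subsection{The program in standard RASP}

Listing~\ref{lst:main} uses the library of \citet{zhou2024} as adapted by \citet{frydenlund2024}. The call \texttt{kqv(k, q, y, equals)} averages $y_j$ over the visible positions with $k_j=q_i$, and returns \texttt{default} if there are none. The function \texttt{where} is an element-wise conditional, and \texttt{full} makes a constant sequence. Tokens are non-negative integers, and $\bot$ is $-1$. The two calls in the loop share a selector and so form one head.

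\begin{lstlisting}[caption={The copy rule for causal and non-causal models.}, label=lst:main]
def lookup(k, q, y, causal):
    z = kqv(k, q, y, equals, default=-1, causal=causal)
    return where(z >= 0, z, y)

def path_star(x, is_edge, tau, K, causal):
    idx = indices(x)
    key = where(is_edge, x, full(x, -1))
    p = where(is_edge, idx - 1, full(x, tau))
    u, v = lookup(idx, p, x, causal), x
    for _ in range(K):
        u, v = lookup(key, u, u, causal), lookup(key, u, v, causal)
    return v
\end{lstlisting}

\subsection{Lookup as softmax attention}

The RASP theorem does not need this subsection, which checks directly that a lookup is one layer of a transformer without layer normalization. Encode tokens and indices as one-hot vectors, pairs by concatenation, and $\bot$ as zero. For inputs of length at most $n$, use the attention score
\[
\ln(3n)\cdot\big(2\cdot\mathbf{1}[k_j=q_i]+\mathbf{1}[j=i]\big),
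\]
which is bilinear in these encodings. The position chosen in Eq.~\eqref{eq:lookup} beats every other visible position by at least $\ln(3n)$, so its softmax weight is at least $3/4$. Each coordinate $z$ of the result is then within $1/4$ of the intended bit. The feed-forward sublayer recovers that bit exactly as $\mathrm{ReLU}(2z-\tfrac12)-\mathrm{ReLU}(2z-\tfrac32)$. Each sublayer writes to fresh coordinates of the residual stream. The positional embedding supplies $p_i$ and the indicator $b_i$ of edge positions, and the first feed-forward sublayer computes $\key_i$ coordinate-wise as $\mathrm{ReLU}(x_i+b_i-1)$.

\end{document}
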